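# Spectrum Cartography from Slab Samples: Identifiability near the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Emitter-level spectrum cartography splits a sparsely sampled radio map into the contributions of $R$ emitters, each a rank-$L$ spatial field times a power spectrum. For two sensors that collect $M$ horizontal and $N$ vertical slabs, Zhang et al. proved identifiability under conditions that require $R$ shared bands and a grid side of at least $LR$ points. In this work, we locate the identifiability threshold up to an explicit margin, for every grid size and every allocation of bands. We give three counting conditions that are necessary. We show that they are sufficient if they hold with one slab fewer per sensor and $L(M+N)$ more emitters. No shared band, no factor of full column rank, and no uniquely decomposable subtensor is required. In two further regimes, we find the threshold exactly or to within one emitter. For the main simulation design of Zhang et al., their theorem guarantees 25 emitters, and the exact limit is 192.

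**Index Terms**—coupled tensor decomposition, block term decomposition, identifiability, slab sampling, secant variety, spectrum cartography

## I. Introduction

A radio map records received power over space and frequency. Zhang, Fu, Wang, Zhao and Hong [1] modeled it as a sum of multilinear rank-$(L,L,1)$ terms (the LL1 model [2]), one per emitter. Their main result [1, Theorem 3] shows that the terms can be recovered from a few horizontal and vertical slabs. The same guarantee has recently been used for ocean acoustic fields [3].

Stronger results exist for a single, fully observed tensor. Domanov and De Lathauwer [4] proved generic uniqueness for an $I\times J\times K$ LL1 tensor if $R\le\min\{K,(I-L)(J-L)\}$, or if $I\ge 2L$ and $LR\le\min\{J,(I-1)(K-1)\}$. Both conditions need a factor of full column rank. The general bound of Taveira Blomenhofer and Casarotti [5] does not. However, it falls short of the parameter count by the dimension of one term, which makes it vacuous for a few long slabs. For regularly sampled tensors, Kanatsoulis et al. [6] treated $L=1$ by decomposing one subtensor and then solving a linear system.

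These results leave three questions open. First, how many emitters can a given sampling design resolve? Second, do the sensors have to share any bands? Third, can coupling identify the emitters when neither subtensor does?

**Contributions.** We answer the first question up to one slab per sensor and a number of emitters that depends on neither the grid size nor the bandwidth (Theorem 3). It follows that shared bands are unnecessary, and that coupling does go beyond the individual subtensors. Theorems 4 and 5 give sharper thresholds in two regimes, the second of which includes the setting of [1].

Several tools come from earlier work. The passage from local to global uniqueness is due to Massarenti and Mella [7]. Step 3 of Lemma 4 adapts the stationarity argument of Ådlandsvik and Nenashev, as developed in [5]. Differentiating a relation among tangent spaces and specializing to coordinate subspaces are standard in the study of secant varieties [8], [9]. Our additions are a slab deletion that separates spatial from spectral perturbations, and a packing of the spectral unknowns into the sampled slabs.

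**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The column space of $A$ is $\mathcal R(A)$, and $\dagger$ denotes the pseudoinverse. The outer product is $\circ$; for subspaces, it denotes the span of the outer products. *Generic* means outside a proper complex algebraic subset. A generic property holds almost surely for real parameters with an absolutely continuous joint distribution.

## II. Problem Statement

The radio map is
$$\underline X=\sum_{r=1}^R S_r\circ c_r,\qquad S_r=A_rB_r^\top ,$$
where $A_r\in\mathbb R^{I\times L}$, $B_r\in\mathbb R^{J\times L}$ and $c_r\in\mathbb R^K$ have an absolutely continuous joint distribution. Let $C=[c_1,\dots,c_R]$. Two sensors observe
$$\underline X^{(1)}=\underline X(\mathcal S_1,:,\mathcal S_3),\qquad \underline X^{(2)}=\underline X(:,\mathcal S_2,\mathcal S_4).$$
Here $|\mathcal S_1|=M$, $|\mathcal S_2|=N$, $|\mathcal S_3|=K_1\ge1$, $|\mathcal S_4|=K_2\ge1$ and $\mathcal S_3\cup\mathcal S_4=[K]$. The $K_0=|\mathcal S_3\cap\mathcal S_4|$ common bands are *shared*, and the others are *private*. We call $\mathsf D=(I,J,M,N;K_0,K_1,K_2)$ the *design*.

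We say that $R$ emitters are *identifiable* if, almost surely, every $R$-term model with the same samples has the same terms $S_r\circ c_r$ up to order. Equivalently, the coupled least squares criterion of [1] recovers $\{S_r,c_r\}$ up to scaling and permutation. Identifiability of $R$ emitters implies that of fewer. Let $R_{\max}(\mathsf D)$ be the largest identifiable number.

We assume $L\le M<I$ and $L\le N<J$. The lower bounds are necessary. For example, if $N<L\le J$, a null vector of $B_r(\mathcal S_2,:)$ can be added to an unsampled row of $A_r$ without changing any sample.

## III. Preliminaries: Secant Varieties

Let $\mathcal X\subset\mathbb C^p$ be an irreducible algebraic cone of dimension $d$ that spans $\mathbb C^p$. We use two published results. The first is the trisecant lemma.

**Theorem 1** [8, Proposition 2.6]. *If $R\le p-d$, the span of $R$ generic points of $\mathcal X$ meets $\mathcal X$ only in the multiples of these points.*

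**Theorem 2** [7, Theorem 1.5]. *Assume that the Gauss map of $\mathbb P\mathcal X$, which sends a point to its tangent space, is generically finite. Also assume that the tangent spaces of $\mathcal X$ at $R+1$ generic points span a space of dimension $(R+1)d$. Then a generic sum of $R$ points of $\mathcal X$ has no other expression as such a sum, up to order.*

In [7], the conclusion is phrased as uniqueness of the span of the $R$ points. Theorem 1 then gives uniqueness of the points.

## IV. Proposed Identifiability Conditions

### A. The General Case: Counting Parameters

Given $R$, put $k_i=\min(K_i,R)$ for $i=0,1,2$, and $k=k_1+k_2-k_0$. We say that $\mathsf D$ *passes the count at* $R$ if the following hold:

- **(C1)** $(J-N)(Mk_1-LR)\ge(k_1-k_0)(R-MN)_+$, and $R\le MJ$ if $K_1>K_0$;
- **(C2)** $(I-M)(Nk_2-LR)\ge(k_2-k_0)(R-MN)_+$, and $R\le IN$ if $K_2>K_0$;
- **(C3)** $R\big(L(I+J-L)+k-1\big)\le MJk_1+INk_2-MNk_0-(k-R)_+(MN-R)_+$.

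Conditions (C1) and (C2) count the unknowns seen by only one sensor, and (C3) counts all unknowns. We call the two requirements on $R\le MJ$ and $R\le IN$ the *side conditions*. Let $R_{\rm cnt}(\mathsf D)$ be the largest $R$ at which $\mathsf D$ passes the count.

Deleting one sampled row and one sampled column from the grid gives the design
$$\mathsf D^-=(I-1,J-1,M-1,N-1;K_0,K_1,K_2).$$
Our main result is the following.

**Theorem 3.** *(a) If $R$ emitters are identifiable, then $\mathsf D$ passes the count at $R$.*

*(b) Let $M,N>L$. If $\mathsf D^-$ passes the count at $m=R+L(M+N)$, then $R$ emitters are identifiable from $\mathsf D$. When $R<MN-L(M+N)$, one may take $m=R+\max(M,N)$ instead.*

*In particular, every design with $M,N>L$ satisfies*
$$R_{\rm cnt}(\mathsf D^-)-L(M+N)\ \le\ R_{\max}(\mathsf D)\ \le\ R_{\rm cnt}(\mathsf D).$$

Appendix A contains the proof. A linear dependence in the Jacobian either moves the row or column spaces of the blocks $S_r(\mathcal S_1,\mathcal S_2)$, or fixes them. We exclude the second kind by an explicit construction. The first kind forces the Jacobian of $\mathsf D^-$ to have the largest possible range while retaining a dependence, which contradicts (C3).

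**Remark 1.** If all bands are shared and $K\le R$, the count reads
$$R\le K\min\Big\{\frac ML,\ \frac NL,\ \frac{MJ+IN-MN}{L(I+J-L)+K-1}\Big\}.$$
Passing to $\mathsf D^-$ retains at least a fraction $(1-1/M)(1-1/N)$ of this bound. In comparison, [1, Theorem 3] requires $R\le\min\{K_0,\max(I,J)/L\}$.

**Remark 2.** The design $\mathsf D^-$ cannot be replaced by $\mathsf D$ in part (b). Take $L=1$, $M=N=2$ and $K_0=K$. On a large square grid, $R_{\rm cnt}=2K-1$. The terms restricted to $\mathcal S_1\times\mathcal S_2$ have $R(K+2)$ parameters. A change of these terms extends to a solution whenever it preserves their sum and the two spaces $\operatorname{span}_r\{A_r(\mathcal S_1)\circ c_r\}$ and $\operatorname{span}_r\{B_r(\mathcal S_2)\circ c_r\}$. This imposes at most $4K+2R(2K-R)$ constraints, which is fewer than $R(K+2)$ when $3K/2<R<2K$. Hence $R_{\max}\le 3K/2$.

### B. The Unbalanced Case: An Exact Threshold

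When one sensor is the bottleneck, the margin disappears.

**Theorem 4.** *Let $M>L$, $m=R+M-L$ and $k=\min(K_1,m)\ge2$. Assume that*
$$m\big(L(M-1+J-L)+k-1\big)\le(M-1)Jk. \tag{1}$$
*Then the LL1 decomposition of $\underline X^{(1)}$ is essentially unique almost surely. If also $R\le MN$ or $\mathcal S_4\subseteq\mathcal S_3$, then $R$ emitters are identifiable if and only if $LR\le NK_2$.*

See Appendix B for the proof. Unlike the bounds of [4] quoted above, (1) allows all three factor matrices to have more columns than rows.

### C. The Wideband Case

The last theorem covers the standing assumption $K_0\ge R$ of [1], and allows $M=L$ or $N=L$. It is the coupled counterpart of [4, Theorem 2.16].

**Theorem 5.** *Assume that $K_1,K_2\ge R$, that $\max(K_0,MN)\ge R$, and that the side conditions hold. Let*
$$\Delta=(M-L)(J-L)+(I-M)(N-L).$$
*Then $R$ emitters are identifiable if $R\le\Delta$, and are not identifiable if $R\ge\Delta+2$.*

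The proof is in Appendix C.

**Remark 3.** Condition (1) of [1, Theorem 3] should include $N\ge L$, and $R\le IN$ when $K_2>K_0$. Its proof uses both, and both are necessary. With these additions, that condition implies $R\le\Delta$, except that $R=\Delta+1$ can occur for $(L,M,N)=(1,2,1)$. It asks for $2L$ horizontal slabs and allows $J/L$ emitters. Theorem 5 allows $J-L$ emitters with $L+1$ horizontal slabs.

## V. Numerical Examples

The table evaluates the bounds for $L=4$.

| $I=J$ | $M,N$ | $K_1=K_2$ | $K_0$ | Guarantee of [1] | This work |
|---|---|---|---|---|---|
| 101 | 15, 6 | 128 | 128 | 25 | $R_{\max}=192$ |
| 1000 | 40, 40 | 500 | 0 | none | $4021\le R_{\max}\le4452$ |
| 1000 | 40, 40 | 2000 | 2000 | 250 | $14998\le R_{\max}\le15706$ |

The first row is the main slab design simulated in [1], and follows from Theorems 4 and 3(a). Inserting the bounds of [4] into the argument of [1] would give 128. The other rows follow from Theorem 3. In the last row, each subtensor alone has more unknowns than entries once $R>13022$, so the guarantee depends on the coupling.

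## VI. Conclusion

Parameter counting decides identifiability from slab samples up to one slab per sensor and $L(M+N)$ emitters. The results concern generic, noiseless models and do not provide an efficient algorithm. The exact threshold inside the margin of Theorem 3, and the value $R=\Delta+1$ in Theorem 5, are not decided here.

## Appendix A: Proof of Theorem 3

Take $\mathcal S_1=[M]$ and $\mathcal S_2=[N]$. Lemmas 1–5 also allow $M=I$ or $N=J$. The sample set $\Omega$ has three parts:

- the *core* $[M]\times[N]\times[K]$;
- the *horizontal arm*, with $i\le M$, $j>N$ and bands $\mathcal S_3$;
- the *vertical arm*, with $i>M$, $j\le N$ and bands $\mathcal S_4$.

Let $\mathcal P$ be restriction to $\Omega$. A superscript $0$ keeps the sampled rows of a spatial factor or vector, so $A^0\in\mathbb C^{M\times L}$ and $B^0\in\mathbb C^{N\times L}$. The restrictions of $c$ to $\mathcal S_3$ and $\mathcal S_4$ are $c^{(1)}$ and $c^{(2)}$. The first columns of $A_r$ and $B_r$ are $a_r$ and $b_r$. The terms $S\circ c$ of spatial rank $L$ form a manifold of dimension $d=L(I+J-L)+K-1$.

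### A. Band Reduction and Necessity

**Lemma 1.** *Let $m\ge R$. Keep $\min(K_0,m)$ shared bands, and enough private bands that sensor $i$ has $\min(K_i,m)$ bands. Then $R$ emitters are identifiable if and only if they are identifiable from the reduced design and the original side conditions hold.*

*Proof.* A band is discarded only if at least $R$ retained bands are sensed wherever it is. Its row of $C$ is then almost surely a linear combination of their rows. The same combination extends any solution of the reduced problem to the original one. If a side condition fails, the $S_r$ are linearly dependent on the locations of a private band, so that row of $C$ is not determined.

Conversely, suppose that the reduced design identifies the terms. The $S_r$ are then independent on the sampled locations, since otherwise $C$ could be changed. They are generically independent on the sampled rows if $R\le MJ$, and on the sampled columns if $R\le IN$. Hence the discarded rows of $C$ are determined. ∎

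*Proof of Theorem 3(a).* Lemma 1 with $m=R$ gives the side conditions and lets us assume $K_i=k_i$. The map from $R$ terms to their samples must have generically injective differential. Otherwise, the constant rank theorem gives a curve of solutions through almost every point.

The $RL(J-N)$ unsampled entries of the $B_r$ affect only $M(J-N)k_1$ samples. Adding the $R(k_1-k_0)$ private spectral entries of sensor 1 affects only $MN(k_1-k_0)$ further samples. These two comparisons give (C1), and (C2) is symmetric.

Finally, the $MN\times k$ unfolding of the core has rank at most $R$. Thus the image has codimension at least $(k-R)_+(MN-R)_+$, which gives (C3). ∎

### B. Relations

From now on we work over $\mathbb C$. For an emitter $\theta=(A,B,c)$, let $T(\theta)$ be the space of all tensors
$$(\dot AB^\top+A\dot B^\top)\circ c+a\circ b\circ\dot c, \tag{2}$$
where $\dot A,\dot B,\dot c$ are arbitrary. Generically it has dimension $d$. It differs from the tangent space in that $a\circ b$ replaces $AB^\top$ in the last term. In particular, rescaling the first column of $A$ does not change it.

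Put $\Sigma_n=\sum_{r\le n}\mathcal PT(\theta_r)$. A *relation* is a choice of one tensor (2) per emitter whose samples sum to zero. It is *nontrivial* if some summand has nonzero samples. It *tilts the rows* if $\mathcal R(\dot A_r^0)\not\subseteq\mathcal R(A_r^0)$ for some $r$. Tilting the columns is defined in the same way with $B$. The existence of each kind of relation is a constructible condition, so it either holds generically or fails generically.

Call an invertible $I\times I$ matrix $G$ *admissible* if $G(i,i')=0$ for $i\le M<i'$. Such a matrix acts on $\mathbb C^\Omega$, compatibly with $A_r\mapsto GA_r$.

**Lemma 2.** *The following hold for generic emitters.*

*(a) The term $AB^\top\circ c$ is the only term with its samples, and $\mathcal P$ is injective on $T(\theta)$.*

*(b) Let $K_1,K_2,MN\ge2$. If $R+1$ emitters have no nontrivial relation, then $R$ emitters are identifiable.*

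*(c) Let $M>L$. If $n$ emitters have a nontrivial relation, they still have one after a sampled row is deleted from the grid.*

*Proof.* Put $S=AB^\top$ and $Z=A^0B^{0\top}$.

(a) The core determines $c$ up to scale. The samples then determine the sampled rows and columns of $S$. Any matrix of rank at most $L$ whose block $Z$ has rank $L$ satisfies
$$S=S(:,\mathcal S_2)Z^\dagger S(\mathcal S_1,:). \tag{3}$$
This proves the first claim.

If (2) has zero samples, the core forces $\dot c\in\mathbb Cc$, so we may take $\dot c=0$ after changing $\dot A$. The sampled rows give $\dot B^\top=\Gamma B^\top$ for some $\Gamma$. The sampled columns then give $\dot A+A\Gamma=0$, so (2) vanishes.

(b) Let $\mathcal X$ be the closure of the set of sampled terms. It is an irreducible cone that spans $\mathbb C^\Omega$, and it has dimension $d$ by (a). At $(A\operatorname{Diag}(1,\epsilon,\dots,\epsilon),B,c)$ with $\epsilon\neq0$, the range of the differential consists of the samples of (2), with $a\circ b$ replaced by $a\circ b+O(\epsilon)$. By semicontinuity of rank, $R+1$ generic tangent spaces are independent.

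It remains to check the Gauss map. Let $\mathcal T$ be the tangent space at $\mathcal P(S\circ c)$, and suppose that $\mathcal P(Y\circ\mathbb C^K)\subseteq\mathcal T$. Reduce the samples of sensor $i$ modulo $c^{(i)}$. Since $K_i\ge2$, the matrix $Y$ is proportional to $S$ on the sampled rows and on the sampled columns. The two factors agree because $Z\ne0$. Thus $\mathcal T$ determines $S$ up to scale. Modulo $Z\circ\mathbb C^K$, the core projection of $\mathcal T$ is a nonzero space of the form $\mathcal Y\circ c$, which determines $c$ up to scale. Theorem 2 and (a) finish the proof.

(c) Apply a generic admissible $G$ and then delete the first row. The kernel of this map on $\mathbb C^I$ is a generic line, so a nonzero summand stays nonzero. The resulting emitters are generic. By (a), that summand has nonzero samples. ∎

When $K_1,K_2\le m$, the space $\Sigma_m$ lies in
$$\mathcal F_m=\sum_{r\le m}\mathcal P\big(\mathbb C^{I\times J}\circ c_r+a_r\circ b_r\circ\mathbb C^K\big).$$
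Generically, $\mathcal F_m$ contains both arms and has codimension $(K-m)_+(MN-m)_+$. We call the design *saturated* if $\Sigma_m=\mathcal F_m$ generically. Equivalently, $\Sigma_m$ contains every $\mathcal P(\mathbb C^{I\times J}\circ c_r)$. Saturation is inherited when rows or columns are deleted.

### C. Packing Unknowns into One Slab

Consider a slab with $P$ cells and $k$ bands, and generic $A_r\in\mathbb C^{P\times L}$ and $c_r\in\mathbb C^k$ for $r\le m$. The first $v\le\min(P,m)$ emitters are *guests*, with band sets $\mathcal K_r\subsetneq[k]$. A guest is *full* if $|\mathcal K_r|=k-1$. Put $\mathcal K_j=\emptyset$ for $v<j\le P$, and define the *capacity*
$$\kappa=\sum_{j\le P}\min(k-|\mathcal K_j|,m).$$

**Lemma 3.** *Let $x_r\in\mathbb C^L$, and let $\dot c_r$ be supported on $\mathcal K_r$. The slab map*
$$(x_r,\dot c_r)_r\mapsto\sum_{r\le m}A_rx_r\circ c_r+\sum_{r\le v}a_r\circ\dot c_r$$
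*is injective if $\kappa\ge Lm$. If $\kappa\le Lm$, its range has codimension at most $\sum_{j\le P}(k-|\mathcal K_j|-m)_+$.*

*Proof.* Choose integer loads $0\le\ell_j\le\min(k-|\mathcal K_j|,m)$ with sum $\min(Lm,\kappa)$ and with $\ell_j\ge1$ for $j\le v$. Assign $\ell_j$ distinct emitters to cell $j$, including emitter $j$ when $j\le v$. Let $J_r$ be the set of cells of emitter $r$, and choose the assignment that minimizes $\sum_r|J_r|^2$.

If $|J_r|\ge|J_{r'}|+2$, some cell of $J_r\setminus J_{r'}$ other than $r$ could be passed to $r'$, which would lower this sum. So the sizes differ by at most one, and $|J_r|\le L$.

Specialize the columns of $A_r$ to the unit vectors indexed by $J_r$, padded with zeros, with $a_r=e_r$ for a guest. The range splits by cells, and cell $j$ contributes dimension $|\mathcal K_j|+\ell_j$. Hence the generic rank is at least $\sum_j|\mathcal K_j|+\min(Lm,\kappa)$, which gives both claims. ∎

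### D. Two Consequences of a Relation

**Lemma 4.** *Let $M>L$, and suppose that $n$ generic emitters have a relation that tilts the rows. Delete one sampled row, and take $m\ge n+(M-L-2)_+$ generic emitters. Then, for every $r\le m$ and $x\in\mathbb C^{M-1}$, there is $\alpha\in\mathbb C^{I-1}$ with*
$$\alpha^0=x,\qquad \mathcal P(\alpha\circ\mathbb C^J\circ c_r)\subseteq\Sigma_m .$$

*Proof.* Every $\alpha\in\mathcal R(A_r)$ satisfies the inclusion, so we may assume $M-1>L$. By symmetry, we may assume that the tilt occurs at emitter 1, and it suffices to treat $r=1$.

*Step 1: differentiate the relation.* Near generic parameters, the linear map with range $\Sigma_n$ has constant rank. Hence the relation extends to a holomorphic family of relations. Let $\alpha$ be a column of $\dot A_1$ with $\alpha^0\notin\mathcal R(A_1^0)$. Differentiate with respect to the corresponding column of $B_1$, in the direction $f$. The derivatives of the dotted variables contribute an element of $\Sigma_n$. Therefore
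$$\mathcal P(\alpha\circ f\circ c_1+a_1\circ f\circ\gamma)\in\Sigma_n\quad\text{for all }f\in\mathbb C^J, \tag{4}$$
where $\gamma=\dot c_1$ if the column is the first, and $\gamma=0$ otherwise.

*Step 2: remove $\gamma$ by deleting a row.* Let $\mathcal Q$ be the space of pairs $(\alpha,\gamma)$ that satisfy (4). Let $\mathcal O$ be the set of parameters at which $\Sigma_n$ and $\mathcal Q$ have their generic dimensions, $A_1^0$ has rank $L$, and some pair has $\alpha^0\notin\mathcal R(A_1^0)$. This set is Zariski open, nonempty and invariant under admissible matrices. Moreover, $\mathcal Q$ varies continuously on it.

By invariance, $\mathcal O$ contains the generic parameters subject to $a_1=e_1$. Fix such parameters and such a pair $(\alpha,\gamma)$. Then choose a generic $\bar a\in\mathbb C^{I-1}$, and replace $a_1$ by $(1,\epsilon\bar a)$. For small $\epsilon$, there are pairs $(\alpha_\epsilon,\gamma_\epsilon)$ that satisfy (4) and tend to $(\alpha,\gamma)$.

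Delete the first row, and mark the results by bars. For $\epsilon\ne0$, the image $\bar\Sigma_n$ of $\Sigma_n$ does not depend on $\epsilon$. It is the space of $n$ generic emitters of the smaller design, where $\bar A_1$ has first column $\bar a$. Now (4) gives
$$\mathcal P(\bar\alpha_\epsilon\circ f\circ c_1+\epsilon\,\bar a\circ f\circ\gamma_\epsilon)\in\bar\Sigma_n .$$
Letting $\epsilon\to0$ yields $\mathcal P(\bar\alpha\circ\mathbb C^J\circ c_1)\subseteq\bar\Sigma_n$.

Since $\alpha^0\notin\mathcal R(A_1^0)$ and $a_1^0=e_1$, the vector $\bar\alpha^0$ is independent of the last $L-1$ columns of $\bar A_1^0$. Since $\bar a$ was chosen afterwards and $M-1>L$, we obtain $\bar\alpha^0\notin\mathcal R(\bar A_1^0)$.

*Step 3: add emitters.* Work in the smaller design and drop the bars. For $h\ge n$, let
$$D_h=\{\alpha^0:\mathcal P(\alpha\circ\mathbb C^J\circ c_1)\subseteq\Sigma_h\}\subseteq\mathbb C^{M-1}.$$
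These spaces increase with $h$ and contain $\mathcal R(A_1^0)$. By Step 2, $\dim D_n\ge L+1$.

Suppose that $D_h$ and $D_{h+1}$ have the same generic dimension. Then adding a generic emitter, and afterwards removing one of $\theta_2,\dots,\theta_h$, leaves $D_h$ unchanged. Replacing these emitters one at a time shows that $D_h$ generically depends only on $\theta_1$.

Let $G^0$ be any invertible matrix with $G^0A_1^0=A_1^0$. Extended by the identity, it is admissible and fixes $\theta_1$, so it preserves $D_h$. Such matrices act transitively on the vectors outside $\mathcal R(A_1^0)$. Thus $D_h=\mathbb C^{M-1}$. The dimension therefore grows at every step until it equals $M-1$, which takes at most $M-L-2$ steps. ∎

**Lemma 5.** *Let $N>L$ and $K_1,K_2\le m$. Assume that $M=I$ or $N<Lm\le NK_2$. Suppose that $m$ generic emitters have a relation that does not tilt the columns, and that one of its summands is nonzero on the samples of sensor 2. Then deleting all unsampled columns and one sampled column gives a saturated design.*

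*Proof.* Fix $k^*\in\mathcal S_4$. On the sampled columns, we can rewrite the relation with $\dot B_r^0=0$ and $\dot c_r(k^*)=0$ by changing $\dot A_r$. Hence the map
$$\Psi_N:(\dot A_r,\dot c_r)_r\mapsto\sum_r\mathcal P\big(\dot A_rB_r^{0\top}\circ c_r+a_r\circ b_r^0\circ\dot c_r\big),\qquad \dot c_r(k^*)=0,$$
is not injective. The same holds if only the bands $\mathcal S_4$ are kept. By semicontinuity, both statements hold for every choice of the $a_r$.

Let $\Psi_{N-1}$ be the same map with one column deleted. Its range lies in the space $\Sigma_m$ of the smaller design. So it suffices to bound its generic codimension by $(K-m)_+(M(N-1)-m)_+$.

If $m\ge M(N-1)$, the generic range contains all samples on bands outside $\mathcal S_4$, and we discard these bands. We may therefore assume that
$$K=K_2\quad\text{or}\quad m<M(N-1). \tag{5}$$
It now suffices to prove the bound for one choice of the $a_r$. We *place* emitter $r$ in row $i$ by setting $a_r(i)=1$. All other entries of $a_r$ are zero.

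*Arm rows.* If $M<I$, let $t$ be the largest integer in $[0,N]$ with $t+(N-t)K_2\ge Lm$. It exists and is less than $N$. Place up to $t$ emitters in each arm row as full guests, using each emitter at most once. These slab maps are injective by Lemma 3.

If all emitters could be placed, then $\Psi_N$ would be injective on $\mathcal S_4$, because a core row without guests has capacity $NK_2\ge Lm$. So every arm row receives $t$ guests, and some emitters remain. With $N-1$ cells, an arm row has capacity $t+(N-1-t)K_2<Lm$, by maximality of $t$. By Lemma 3, the range of $\Psi_{N-1}$ projects onto the whole arm. If $M=I$, this step is empty.

*Core rows.* Deal the remaining emitters cyclically to the core rows as full guests. If $K>K_2$, continue the deal with the emitters already placed in the arm, giving them the band set $[K]\setminus\mathcal S_4$. The unknowns of these core slab maps do not affect the arm. Hence the range of $\Psi_{N-1}$ contains the direct sum of their ranges.

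Let $u$ and $v$ be the largest numbers of full guests and of all guests in a core row. Every core row has at least $u-1$ and $v-1$ of them, respectively. If $v\ge N$, then (5) gives $K=K_2$. Each core row then has at least $N-1$ full guests, whose vectors $b_r^0$ span $\mathbb C^{N-1}$, and $\Psi_{N-1}$ is onto.

Now let $v<N$. A core row with $P$ cells and guest numbers $u,v$ has capacity
$$\kappa(P,u,v)=u+(v-u)K_2+(P-v)\min(K,m),$$
which is nonincreasing in $u$ and $v$. If $\kappa(N,u,v)\ge Lm$, solving the arm rows first and then the core rows would show that $\Psi_N$ is injective. Thus, with $N-1$ cells, every core row has capacity at most
$$\kappa(N-1,u-1,v-1)=\kappa(N,u,v)-1<Lm .$$
By Lemma 3, a cell with a guest contributes no codimension, and any other cell contributes at most $(K-m)_+$. This is zero if $K=K_2$. Otherwise, there are exactly $M(N-1)-m$ cells without a guest. ∎

### E. Relations without Tilt

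Assume the hypothesis of Theorem 3(b), and put $n=R+1$. The side conditions for $\mathsf D$ at $R$ follow from those for $\mathsf D^-$ at $m$. By Lemma 1, we may assume $K_1,K_2\le m$. Conditions (C1) and (C2) give
$$(M-1)K_1\ge Lm,\qquad (N-1)K_2\ge Lm. \tag{6}$$
Since $m\ge R+\max(M,N)$, we also have $K_1,K_2\ge2$.

**Lemma 6.** *A relation among $n$ generic emitters that tilts neither the rows nor the columns is trivial.*

*Proof.* The samples of sensor 1 give
$$\sum_r b_r(j)\,a_r^0\circ\dot c_r^{(1)}\in\sum_r\mathcal R(A_r^0)\circ c_r^{(1)}\qquad(j>N), \tag{7}$$
$$\sum_r a_r^0\circ b_r^0\circ\dot c_r^{(1)}\in\sum_r\mathcal R(A_r^0)\circ\mathcal R(B_r^0)\circ c_r^{(1)}. \tag{8}$$
Sensor 2 gives their mirror images.

It suffices to deduce that $\dot c_r^{(i)}\in\mathbb Cc_r^{(i)}$ for $i=1,2$. Indeed, the $r$th summand on sensor 1 then lies in $\mathcal R(A_r^0)\circ\mathbb C^J\circ c_r^{(1)}$. These spaces are independent by (6) and Lemma 3, and the same argument applies to sensor 2.

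Choose a reference band for each sensor, the same one if $K_0>0$. In (7), (8) and their mirror images, we may subtract from $\dot c_r$ a multiple of $c_r$. If $K_0=0$, we may do so for each sensor separately. So assume that $\dot c_r$ vanishes on the reference bands. We must show that the resulting linear system has only the zero solution. Its right-hand spaces do not involve the unsampled entries $a_r(i)$ and $b_r(j)$. It therefore suffices to find one choice of these entries that works.

Put
$$g=\min\{n,(MN-L(M+N))_+\},\qquad n'=n-g.$$
The arms will force $\dot c_r=0$ for $n'$ emitters, and the core will do so for the other $g$.

*Step 1: the arms.* Suppose that $n'>0$. Then $R\ge MN-L(M+N)$, so $m=R+L(M+N)$. Define $p_i=K_i-K_0$ and
$$\mu=m-(M-1)(N-1),$$
$$Q_1=(J-N)\big((M-1)K_1-Lm\big),\qquad Q_2=(I-M)\big((N-1)K_2-Lm\big).$$
We have $n'\le m+1-MN\le\mu-1$. Conditions (C1)–(C3) for $\mathsf D^-$ imply
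$$Q_i\ge p_i\mu,\qquad Q_1+Q_2\ge(p_1+p_2+K_0)\mu .$$
Hence there are nonnegative integers $n_1+n_2=n'$ with
$$p_in'+K_0n_i\le Q_i\qquad(i=1,2). \tag{9}$$
For $K_0=0$, any split works. For $K_0>0$, the two numbers $(Q_i-p_in')/K_0$ are nonnegative and sum to at least $n'+1$, so their integer parts sum to at least $n'$.

Split the $n'$ emitters into groups of sizes $n_1$ and $n_2$. Deal group 1 cyclically to the unsampled columns, setting $b_r(j)=1$ in the assigned column. If $p_1>0$, continue the deal with group 2, setting $b_r(j)=\epsilon$. Treat the unsampled rows in the same way, with the roles of the groups and sensors exchanged. Set all other unsampled entries to zero.

Rescale the unknowns of group 2 on the private bands of sensor 1 by writing $\dot c_r=\epsilon^{-1}\tilde c_r$ there. Do the same for group 1 on the private bands of sensor 2. The arm equations are now polynomial in $\epsilon$. At $\epsilon=0$, they split into separate slabs. In a column, a guest from group 1 carries the bands $\mathcal S_3$, and a guest from group 2 carries $\mathcal S_3\setminus\mathcal S_4$. The reference band is omitted in both cases.

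Suppose that a column has $v$ guests, of which $u$ are from group 1. By (9), their band sets have total size at most
$$uK_0+vp_1\le\frac{K_0n_1+p_1n'}{J-N}+K_1\le MK_1-Lm .$$
We also have $v\le M$. If $p_1=0$, this follows from $v=u$ and the last display. If $p_1>0$, the side condition $m\le(M-1)(J-1)$ gives $n'\le\mu\le(M-1)(J-N)$.

So every column has capacity at least $Lm$, and the same holds for the rows. By Lemma 3, the arm equations have only the zero solution at $\epsilon=0$, and hence for small $\epsilon\ne0$. Thus $\dot c_r=0$ for these $n'$ emitters.

*Step 2: the core.* Call the other $g$ emitters guests. By (8), it suffices to show that
$$(\Gamma_r,\dot c_r^{(1)})_r\mapsto\sum_{r\le n}A_r^0\Gamma_rB_r^{0\top}\circ c_r^{(1)}+\sum_{\text{guests}}a_r^0\circ b_r^0\circ\dot c_r^{(1)}$$
is generically injective, where $\Gamma_r\in\mathbb C^{L\times L}$. The argument for sensor 2 is symmetric.

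Put $\nu=N-L+1$. Deal the emitters cyclically, guests first, to columns $j_r\in\{L,\dots,N\}$. Specialize $B_r^0=[e_{j_r},e_1,\dots,e_{L-1}]$. The map splits into slab maps, one per column. The first $L-1$ columns have no guests, and are injective by (6) and Lemma 3.

Any other column involves $w\le\lceil n/\nu\rceil\le m/\nu$ emitters, of which $t\le\lceil g/\nu\rceil$ are guests. If $g>0$, then
$$g\le MN-L(M+N)\le\nu(M-L)-M,$$
so $M-t\ge L+\lfloor M/\nu\rfloor$. Thus $M-t\ge\max(L,M/\nu)$, and this also holds if $g=0$. By (6), the capacity is at least
$$(M-t)\min(K_1,w)\ge\min(MK_1/\nu,\ Lw)=Lw.$$
Lemma 3, applied with $w$ emitters, completes the proof. ∎

### F. Proof of Theorem 3(b)

By Lemma 2(b), it suffices to rule out a nontrivial relation among $n$ generic emitters. Suppose that there is one. By Lemma 6 and symmetry, we may assume that it tilts the rows. We show that $\mathsf D^-$ is saturated. Below, $\Sigma_m$ refers to $\mathsf D^-$.

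Apply Lemma 4, and then delete a sampled column. Taking the second factor to be supported on the unsampled columns shows that $\Sigma_m$ contains the horizontal arm, because the $c_r^{(1)}$ span $\mathbb C^{K_1}$. There are two cases.

- *Some relation tilts the columns.* By symmetry, $\Sigma_m$ also contains the vertical arm. Modulo both arms, Lemma 4 puts every $\mathbb C^{(M-1)\times(N-1)}\circ c_r$ in $\Sigma_m$. So $\mathsf D^-$ is saturated.
- *No relation tilts the columns.* On a band $k\in\mathcal S_4$, the core of a summand that tilts the rows equals $c_r(k)\dot A_r^0B_r^{0\top}$ modulo $\mathcal R(A_r^0)$, which is nonzero. By (6), Lemma 5 applies. It gives saturation modulo the horizontal arm, so $\mathsf D^-$ is again saturated.

Let $d^-=L(I+J-2-L)+K-1$. Saturation and (C3) give $\dim\Sigma_m\ge md^-$. On the other hand, Lemma 2(c), applied to a row and to a column, gives a nontrivial relation in $\mathsf D^-$. Hence $\dim\Sigma_m<md^-$, a contradiction. ∎

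## Appendix B: Proof of Theorem 4

Regard $\underline X^{(1)}$ as a fully sampled design on an $M\times J$ grid, with all bands shared. By Lemma 1, we may keep only $k$ bands. Suppose that $R+1$ generic emitters have a nontrivial relation.

If it tilts the rows, Lemma 4 shows that deleting one row gives a saturated design. Otherwise, Lemma 5 with rows and columns exchanged gives the same conclusion. In both cases, $\dim\Sigma_m=(M-1)Jk$ in the smaller design. By Lemma 2(c), this dimension is strictly less than the left side of (1), a contradiction. Lemma 2(b) proves the first claim.

For the second claim, $LR\le NK_2$ is necessary by (C2). Conversely, $\underline X^{(1)}$ determines $S_r(\mathcal S_1,:)$ and $c_r^{(1)}$ up to scaling and order. In particular, it determines the row space $\mathcal R(B_r)$ of $S_r$. If $\mathcal S_4\not\subseteq\mathcal S_3$, then $R\le MN$. The blocks $S_r(\mathcal S_1,\mathcal S_2)$ are then independent, and the core determines the rest of $C$.

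Each unsampled row of the $A_r$ now solves a linear system given by a slab map without guests. Its capacity is $N\min(K_2,R)\ge LR$, so the solution is unique by Lemma 3. ∎

## Appendix C: Proof of Theorem 5

By Lemma 1, assume $K_1=K_2=R$. Then either $K=R$ or $R\le MN$. In both cases, (C3) simplifies to $R\le\Delta+1$, which proves the negative statement.

Let $R\le\Delta$. Restrict matrices to the $p=MJ+IN-MN$ sampled locations, and let $\mathcal Y\subset\mathbb C^p$ be the closure of the restrictions of rank-$L$ matrices. It is an irreducible cone that spans $\mathbb C^p$. By (3), its dimension is $L(I+J-L)=p-\Delta$.

Let $Y$ have the restricted $S_r$ as its columns, and let $(\widehat Y,\widehat C)$ come from another solution. Then $\widehat C=C\Gamma$ for some $\Gamma$. This is immediate if $K=R$. If $R\le MN$, it follows because the core unfolding has rank $R$ and row space $\mathcal R(C)$.

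Since $C(\mathcal S_3,:)$ and $C(\mathcal S_4,:)$ are invertible, we get $Y=\widehat Y\Gamma^\top$. As $Y$ has rank $R$, the columns of $\widehat Y$ form a basis of $\mathcal R(Y)$, and they lie in $\mathcal Y$. By Theorem 1, $\Gamma$ is a scaled permutation. Equation (3) then identifies every $S_r$. ∎

## References

[1] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1911.12468.

[2] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] Y. Sun, P. Chen, W. Shi, X. Fu, and L. Cheng, "Wave physics as representation: Tensor-structured neural reconstruction for ocean acoustic fields," arXiv:2611.01680, 2026.

[4] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020. arXiv:1808.02423.

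[5] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335, 2023.

[6] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Akçakaya, "Tensor completion from regular sub-Nyquist samples," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1903.00435.

[7] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024. arXiv:2210.13524.

[8] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[9] H. Abo, G. Ottaviani, and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, vol. 361, 2009.
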